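# Singular Points of Capacity-Expense and Rate-Distortion Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Blahut's algorithms generate a capacity-expense or rate-distortion curve one slope at a time. It is shown that this computation cannot be replaced by a short list of analytic formulas, even for standard models. Call a point of a curve singular if the curve is not analytic there. For every fixed $\alpha>0$ and all large $m$, the source with probabilities proportional to $e^{-\alpha k^2}$ on the integers $|k|\le m$ has at least $1.17^m$ singular points under squared error. For large $m$, the same bound holds for the power-constrained Gaussian channel with $2m+1$ equally spaced inputs centered at zero, provided the spacing is at least $40m^2$ noise standard deviations. For large $n$, some source of binary $n$-tuples has at least $2^{2^{n/300}}$ singular points under Hamming distortion. An upper bound shows that the growth is exponential in the first case, when the reproduction alphabet equals the source alphabet, and that the worst case for $n$-tuples is doubly exponential.**

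## I. Introduction

The capacity-expense function $C(E)$ of a channel and the rate-distortion function $R(D)$ of a source are values of convex programs that depend on one parameter. Blahut [1] gave iterations that find the point of either curve having a prescribed slope. The iteration for unconstrained capacity is also due to Arimoto [2].

When an exact solution is known, it usually consists of a few analytic pieces, one for each set of letters in use. Erokhin's solution for probability of error [3] has at most one piece per letter. For binary $n$-tuples with Hamming distortion, [1, Corollary 7] gives the piece on which the Shannon lower bound is tight. One might hope to improve on pointwise iteration by listing all the pieces, either in closed form or by numerical continuation.

This paper shows that the list can be enormous. An interior point of the domain of a curve will be called *singular* if the curve is not real analytic there. For all large $m$ and $n$, we prove the following.

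a) The Gaussian channel with unit noise variance, inputs $kd$ for $|k|\le m$, and expense equal to power has at least $1.17^m$ singular points if $d\ge 40m^2$.

b) The discrete Gaussian source on $\{-m,\dots,m\}$, with any fixed width parameter, has at least $1.17^m$ singular points under squared error. The reproduction alphabet may be the real line or the source alphabet. In the latter case the number is $2^{\Theta(m)}$.

c) The largest number of singular points for a source of binary $n$-tuples under Hamming distortion lies between $2^{2^{n/300}}$ and $2^{O(2^n)}$.

For the channel, and for the sources with finite reproduction alphabets, the same lower bounds apply to the number of slopes at which the iterations of [1] fail to converge geometrically. The singular points that we find involve letters of very small probability. They obstruct exact descriptions and methods that follow every change of support, but not the approximation of a curve to fixed accuracy.

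Changes of support occur in small examples in Berger [4]. Rose [5] interpreted them as phase transitions for squared error. Agmon, Benger, Ordentlich, and Tishby [6] showed that the rate-distortion iteration slows down near them, and Agmon [7] developed a continuation method for following the solution. We know of no earlier superpolynomial lower bound on their number for either curve.

Exponentially long solution paths are known for parametric linear programs [8], support vector machines [9], and the Lasso [10]. Those examples use specially designed data. In a) and b) the models are standard ones, and in c) only the source probabilities are chosen. The interval-covering argument of Section III is of a kind familiar from one-dimensional dynamics [11]. Section VI borrows the representation of iterated tent maps by rectifiers, as used by Telgarsky [12].

## II. Switching Intervals

Logarithms are natural. For a source $p$ and slope $s<0$, put $A_{jk}=\exp(s\rho_{jk})$. Then

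$$V(s)=\min_D\,[R(D)-sD]=\min_q\Big[-\sum_j p_j\log y_j\Big],\qquad y_j=\sum_k A_{jk}q_k .$$

With $\xi_j=p_j/y_j$, the distribution $q$ is optimal if and only if

$$c_k=\sum_j A_{jk}\xi_j\le 1,\quad\text{with equality if } q_k>0 \tag{1}$$

[1, Corollary 5 and Theorem 5]. The same statements hold for a real reproduction alphabet, with $q$ a measure [13].

For a channel with expenses $e_k$ and slope $s>0$, put $V(s)=\max_E[C(E)-sE]$. Let $I_k$ be the relative entropy of the output distribution of letter $k$ with respect to the overall output distribution. An optimal input $p$ satisfies

$$I_k-se_k\le V(s),\quad\text{with equality if } p_k>0 \tag{2}$$

[1, Theorem 9].

A letter is *used* at slope $s$ if the optimal distribution gives it positive probability. A problem is *regular* on a range of slopes if the optimal distribution is unique and continuous in $s$, and the objective has a nonsingular Hessian at the optimum when restricted to distributions on the used letters. In Section V the letters may move, and their positions are then included among the variables. A finite problem with $p>0$ is regular whenever the columns of $A$ are independent, because the Hessian is then positive definite.

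A compact interval $J$ of slopes is a *switching interval* if there is a set $T$ of letters with the following properties.

- Each letter outside $T$ is used throughout $J$ or unused throughout $J$.
- No letter of $T$ is used near one end of $J$.
- Some letter of $T$ is used at the other end.

*Theorem 1:* Suppose a regular problem has $h$ switching intervals with disjoint interiors.

a) The curve has at least $h/2$ singular points.

b) If the letters form a fixed finite set, there are at least $h$ slopes at which the iteration of [1, Theorem 6 or 10], started from any positive vector, does not converge geometrically to the optimal distribution.

*Proof:*

a) Take one of the intervals. Starting from the end near which $T$ is unused, let $s^*$ be the last point of the maximal subinterval on which $T$ remains unused. By continuity, this subinterval is closed and $s^*$ is interior to $J$. The set $U$ of used letters is constant on it.

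The implicit function theorem gives a family of distributions on $U$, analytic in $s$ on a two-sided neighborhood of $s^*$, that is optimal on the near side of $s^*$. Its objective value $\tilde V(s)$ is analytic. Arbitrarily close to $s^*$ on the far side, some letter of $T$ is used, and there $\tilde V\ne V$ by uniqueness. Hence $V$ is not analytic at $s^*$.

Consider a source; a channel is treated in the same way. By uniqueness, each $s$ generates a single distortion $D_s$, which is continuous in $s$, and $V'(s)=-D_s$. Suppose $R$ were analytic at $D_{s^*}$. Then $R'(D_s)=s$ near $s^*$. Differentiating from the near side shows that $R''(D_{s^*})\neq0$. The inverse function theorem would then make $D_s$, and hence $V$, analytic at $s^*$. Therefore $D_{s^*}$ is singular.

If three of the slopes so obtained generated the same point, the optimal distribution would be constant between the outer two. This contradicts the definition of the middle one.

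b) By continuity, some $k\in T$ satisfies (1) or (2) with equality at $s^*$, although it is unused. If the iterates converge to the optimum, their $k$th components tend to zero while the ratio of successive $k$th components tends to one. Such convergence is not geometric. ∎

## III. Multiplication of Switching Intervals

The two Gaussian problems share one mechanism. As the probability of a letter $a$ rises from zero, it first displaces $a+1$. This releases $a+2$, which $a$ then displaces in turn.

Let $\alpha,\beta>0$ and $x_k=x_{-k}\ge0$, for $|k|\le m$, be continuous functions of the slope. In the applications, $x_k$ is a rescaled probability of letter $k$. Put

$$t=e^{-\beta},\qquad v_k=t\,e^{\alpha(2k-1)},\qquad Y_k=\sum_l x_l\,e^{\alpha(k^2-l^2)}\,t^{(k-l)^2}.$$

The coefficients of $x_k$, $x_{k-1}$, and $x_{k-2}$ in $Y_k$ are $1$, $v_k$, and $v_kv_{k-1}t^2$. Assume that, for a constant $K\ge1$ and $\Lambda=16K^2$,

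$$t\le 1/\Lambda,\qquad Y_k\ge 1/K\ \text{ for all }k,\qquad Y_k\le K\ \text{ if }x_k>0. \tag{3}$$

In particular, $x_k\le K$. Since $v_k$ increases with $k$, we have for $k\ge0$

$$\text{the terms of $Y_k$ with $l>k$ total at most } 2Kt, \tag{4}$$

$$\text{the term of $Y_k$ with $l=k-r$, $r\ge1$, is at most } Kv_k^{\,r}t^{r(r-1)}. \tag{5}$$

A *swing* of letter $a\ge1$ is a compact interval of slopes such that $x_a\ge1/(2K)$ at one end, $Y_a>K$ at the other end, and each $x_l$ with $|l|<a$ is either positive throughout or zero throughout. By (3), $x_a$ vanishes near the second end. Thus a swing of $m$ is a switching interval with $T=\{-m,m\}$.

*Theorem 2:* Let $J$ be a swing of $a_0$, and let $a_0\le a_1\le m$. Suppose that throughout $J$ we have (3) and

$$\Lambda\le v_k\le \frac1{\Lambda t^2}\quad(a_0<k\le m),\qquad v_k\ge\frac\Lambda t\quad(a_1<k\le m). \tag{6}$$

Then $J$ contains at least $\phi^{\,m-a_1-1}$ swings of $m$ with disjoint interiors, where $\phi=(1+\sqrt5)/2$.

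*Proof:* Consider a swing of $a$ contained in $J$, where $a_0\le a<m$. The quantity $v_{a+1}x_a$ is at least $8K$ at one end, say $s_0$, and is zero at the other. Moving away from $s_0$, let $s_1$ be the first point at which it equals $2K$, and $s_2$ the first point at which it equals $1/(8K)$.

Between $s_0$ and $s_2$ we have $x_a>0$, so $Y_a\le K$. In passing from $Y_a$ to $Y_{a+1}$, each term with $l<a$ is multiplied by at most $v_{a+1}t^2$. In passing to $Y_{a+2}$, when $a+2\le m$, it is multiplied by at most $v_{a+1}v_{a+2}t^6$. By (6), these terms contribute at most $K/\Lambda<1/(8K)$ to either sum. The terms in (4) also contribute at most $1/(8K)$.

At $s_2$, it follows that $Y_{a+1}-x_{a+1}\le3/(8K)$, and so $x_{a+1}\ge1/(2K)$. At $s_1$ we have $Y_{a+1}\ge2K$. Therefore the interval between $s_1$ and $s_2$ is a swing of $a+1$.

Now suppose also that $a_1\le a\le m-2$. Between $s_0$ and $s_1$ we have $Y_{a+1}\ge2K$, so $x_{a+1}=0$. At $s_1$, letter $a$ contributes $2Kv_{a+2}t^2\le1/(8K)$ to $Y_{a+2}$. Hence $x_{a+2}\ge1/(2K)$ there. At $s_0$,

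$$Y_{a+2}\ge \frac{v_{a+1}v_{a+2}t^2}{2K}\ge\frac{\Lambda^2}{2K}>K.$$

Therefore the interval between $s_0$ and $s_1$ is a swing of $a+2$.

Let $N_a$ be the number of swings of $m$, with disjoint interiors, that this procedure produces from a swing of $a$. Then $N_m=1$ and $N_a\ge N_{a+1}$. For $a_1\le a\le m-2$, we also have $N_a\ge N_{a+1}+N_{a+2}$. The Fibonacci recursion gives the bound. ∎

In both applications $a_1=2m/3+O(1)$. Note that $\phi^{1/3}>1.17$.

## IV. Capacity of the Gaussian Channel with Equally Spaced Inputs

*Theorem 3:* Let input letter $k$, for $|k|\le m$, have expense $k^2d^2$ and produce the output $kd+Z$, where $Z$ is standard normal. If $m$ is sufficiently large and $d\ge40m^2$, then $C(E)$ has at least $1.17^m$ singular points.

*Proof:* Put $\beta=d^2/2$ and $\alpha=sd^2$. Direct calculation gives

$$I_k=-\mathbf E\log\sum_l p_l\,e^{-\beta(k-l)^2-(k-l)dZ}. \tag{7}$$

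This is finite and continuous on the whole simplex, so (2) applies as it does for a finite output alphabet.

The shifted Gaussian densities are linearly independent. Mutual information is therefore strictly concave in $p$, with a negative definite Hessian in the relative interior of every face. It is analytic there, since a small relative change in each positive $p_l$ makes a uniformly small relative change in the output density. Thus the problem is regular. By uniqueness, the optimal input is symmetric.

Set $x_k=p_k e^{V(s)+\alpha k^2}$. Deleting the term $(k-l)dZ$ changes (7) by at most $2md\,\mathbf E|Z|\le2md$. Hence

$$\big|\log Y_k-\big(V(s)+se_k-I_k\big)\big|\le 2md .$$

By (2), the conditions on $Y_k$ in (3) hold with $K=e^{2md}$. Also $\log\Lambda\le5md\le\beta$, so $t\le1/\Lambda$.

Let $\nu=\lceil m/3\rceil+1$, and let $J$ be the interval of slopes on which $1/\Lambda\le v_\nu\le\Lambda$. For large $m$ we have $2\nu-1\le m$. On $J$, therefore,

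$$\alpha=\frac{\beta+\log v_\nu}{2\nu-1}\ge\frac{d^2/2-5md}{m}\ge15md\ge3\log\Lambda .$$

Since $v_{k+1}/v_k=e^{2\alpha}$, we have $v_k\le1/\Lambda$ for $k<\nu$, and $v_k\ge\Lambda$ for $k>\nu$.

Whenever $k\ge0$ and $v_k\le1/\Lambda$, (4) and (5) give $Y_k-x_k\le4K/\Lambda$, and so $x_k\ge1/(2K)$. This applies throughout $J$ to all $0\le k<\nu$. It also applies to $k=\nu$ at the end where $v_\nu=1/\Lambda$. At the other end, $Y_\nu\ge\Lambda x_{\nu-1}>K$. Thus $J$ is a swing of $\nu$.

Finally,

$$\log(v_{2\nu}t)=\alpha+2\log v_\nu\ge\log\Lambda,$$

$$\log(v_mt^2)=\alpha(2m-6\nu+2)+3\log v_\nu\le-\log\Lambda .$$

Hence (6) holds with $a_0=\nu$ and $a_1=2\nu-1$. Theorems 1 and 2 give at least $\phi^{m-2\nu}/2$ singular points, which exceeds $1.17^m$ for large $m$. ∎

## V. Rate-Distortion Functions for Discrete Gaussian Sources

In the preceding proof, $\alpha$ was large and the first swing was immediate. Here $\alpha$ is fixed and may be small. The first swing will come from a zero of a theta function.

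*Theorem 4:* Fix $\alpha>0$. Let $p_k$ be proportional to $e^{-\alpha k^2}$ for $|k|\le m$, and let the distortion be squared error. Let the reproduction alphabet be either the real line or $\{-m,\dots,m\}$. For all sufficiently large $m$, $R(D)$ has at least $1.17^m$ singular points.

*Proof:* We treat the real line. The integer case is the same with all positions held fixed. Write

$$\beta=-s=2\alpha\nu+\tau,\qquad \nu=\lceil m/3\rceil+c_1,\qquad |\tau-\alpha|\le1,$$

where $c_1$ is an integer constant to be chosen. All terms $o(1)$ refer to $m\to\infty$ and are uniform in $\tau$ and in the letter.

*a) The optimal distribution.* An optimal measure exists and is supported in $[-m,m]$. Condition (1) says that

$$c(z)=\sum_k\xi_ke^{-\beta(k-z)^2}\le1$$

for all real $z$, with equality on the support. In particular, $\xi_k\le1$.

Suppose $z\in[-m,m]$ and $c(z)=1$, and let $k$ be the integer nearest to $z$. The terms other than the $k$th total at most $3e^{-\beta/4}$. It follows that $\xi_k=1-o(1)$ and $|z-k|\le e^{-\beta/8}$. On this neighborhood of $k$, we have $c''=-2\beta(1+o(1))<0$. Thus each integer $k$ has at most one such point $z_k$ near it. We call this point letter $k$ and write $q_k$ for its mass, with $q_k=0$ if there is no such point.

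The vector $y$, and hence the function $c$, is unique by strict convexity. The matrix $[e^{-\beta(k-z_l)^2}]$, with $k$ and $l$ ranging over the integers that have such a point, is diagonally dominant. The optimal measure is therefore unique. Consequently it is symmetric and continuous in $s$.

Vary the masses and positions of the used letters linearly, and denote derivatives by dots. Since $c'(z_l)=0$, the second derivative of the objective is

$$\sum_kp_k(\dot y_k/y_k)^2-\sum_lq_l\,c''(z_l)\,\dot z_l^2 .$$

This is positive for every nonzero variation. The problem is therefore regular.

Put $x_k=q_k/p_k$. Replacing $z_l$ by $l$ changes each term of $y_k$ by a factor $\exp O(\beta me^{-\beta/8})=1+o(1)$. Thus $Y_k=(1+o(1))/\xi_k$, and

$$Y_k\ge1-o(1)\ \text{ for all }k,\qquad Y_k=1+o(1)\ \text{ if }x_k>0. \tag{8}$$

In particular, (3) holds with $K=3/2$ and $\Lambda=36$.

*b) A limiting recursion.* The numbers $w_i=v_{\nu+i}=e^{\alpha(2i-1)-\tau}$ do not depend on $m$. For every integer $i$, define

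$$X_i(\tau)=1-w_i+w_iw_{i-1}-\cdots=(-1)^ie^{\alpha i^2-\tau i}\sum_{r\le i}(-1)^re^{\tau r-\alpha r^2}.$$

Then $X_i=1-w_iX_{i-1}$, and $X_i\to1$ uniformly as $i\to-\infty$.

Let $\Theta(\tau)$ be the last sum extended over all integers $r$. The substitution $r\mapsto1-r$ gives

$$\Theta(\alpha+\delta)=-e^{\delta}\,\Theta(\alpha-\delta).$$

Thus $\Theta(\alpha)=0$. This zero is isolated, because $\Theta$ is a nonzero Laurent series in $e^\tau$.

At $\tau=\alpha$, the magnitudes $e^{-\alpha r(r-1)}$ of the terms increase strictly up to $r=0$ and decrease strictly from $r=1$ on. The alternating series estimate gives $X_i(\alpha)>0$ for $i\le0$. For $i\ge1$, the same conclusion follows on replacing $\sum_{r\le i}$ by $-\sum_{r>i}$.

Choose $i_0$ so that $w_i\ge\Lambda$ for all $i>i_0$ and $|\tau-\alpha|\le1$. Next choose $0<\delta\le1$ so that $\Theta(\alpha+\delta)\ne0$ and $X_i>0$ on $[\alpha-\delta,\alpha+\delta]$ for all $i\le i_0$.

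For a large fixed $j>i_0$, the values $X_j(\alpha\pm\delta)$ have opposite signs and magnitude greater than one. There is therefore a subinterval $J$ on which $-1\le X_j\le3/4$, with these two values attained at its ends. Downward induction with $X_{i-1}=(1-X_i)/w_i$ gives $0<X_i<3/4$ on $J$ for $i_0\le i<j$. Hence $X_i>0$ on $J$ for every $i<j$.

*c) The first swing.* By (4), (5), and (8), we have $x_0=1+o(1)$ and

$$x_k=(1-v_kx_{k-1})^++o(1),\qquad 1\le k\le\nu+j, \tag{9}$$

where $u^+=\max(u,0)$. For $i\le j$, let

$$\epsilon_i=\limsup_{m\to\infty}\ \sup_J\,|x_{\nu+i}-X_i^+| .$$

Equation (9) gives $\epsilon_i\le\epsilon_{i-1}\sup_Jw_i$. As $i\to-\infty$, the $\epsilon_i$ stay bounded and $w_i\to0$. Therefore every $\epsilon_i$ is zero.

By (9), all letters $k\ge0$ with $v_k\le1/4$ are used. The remaining letters below $\nu+j$ have the form $\nu+i$, with $i$ in a fixed finite range. They are used throughout $J$ because $x_{\nu+i}\to X_i>0$ uniformly. At one end of $J$, $x_{\nu+j}\to3/4$. At the other,

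$$Y_{\nu+j}\ge w_jx_{\nu+j-1}\to1-X_j=2>K.$$

For large $m$, the slopes corresponding to $J$ thus form a swing of $\nu+j$.

*d) The count.* We have

$$\log(v_mt^2)=\alpha(2m-1-6\nu)-3\tau,\qquad \log(v_kt)=\alpha(2k-1-4\nu)-2\tau .$$

For suitable constants $c_1$ and $c_2$ depending only on $\alpha$, (6) holds with $a_0=\nu+j$ and $a_1=2\nu+c_2$. Theorems 1 and 2 give at least $\phi^{m/3-O(1)}$ singular points. ∎

## VI. Rate-Distortion Functions for Binary $n$-Tuples

The argument of Section III depends on the rapid decay of the Gaussian kernel. It cannot be run for exponentially many steps in the $n$-cube, where all letters lie within distance $n$ of one another. Instead, we cancel the unwanted interactions by pairing words of opposite parity.

*Theorem 5:* For all sufficiently large $n$, there is a strictly positive distribution on $\{0,1\}^n$ whose rate-distortion function, with reproduction alphabet $\{0,1\}^n$ and Hamming distortion, has at least $2^{2^{n/300}}$ singular points.

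*Proof:* For a positive definite matrix $G$, vectors $b$ and $g$, and a real parameter $\sigma$, consider

$$w=b-\sigma g+Gz,\qquad w\ge0,\quad z\ge0,\quad w\cdot z=0. \tag{10}$$

These are the Kuhn–Tucker conditions of a strictly convex quadratic program. The solution is unique and continuous in all the data.

Put $\pi=z-w$. Call a compact interval of $\sigma$ *good* for a set $T$ of indices if no $\pi_k$ with $k\notin T$ vanishes on it, while all $\pi_k$ with $k\in T$ are positive at one end and negative at the other. A good interval remains good under small changes of $G$, $b$, and $g$. We construct an instance of (10) with many good intervals and then realize it by a source.

*a) A quadratic program.* Define

$$f_0=\sigma^+,\qquad r_i=(2f_{i-1}-1)^+,\qquad f_i=(2f_{i-1}-2r_i)^+ .$$

For $0\le\sigma\le1$, $f_i$ is the $i$th iterate of the tent map. List $f_0,r_1,f_1,\dots,f_{L-1},r_L$ as $u_0,\dots,u_{2L-1}$. The equations take the form

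$$u_h=\Big(\theta_h+\sigma g_h+\sum_{l<h}\omega_{hl}u_l\Big)^+,\qquad g=(1,0,\dots,0). \tag{11}$$

At each odd multiple of $2^{-L}$ in $(0,1)$, the argument in the last equation changes sign, and all the other arguments are nonzero.

For small $\lambda>0$, let $H$ be the symmetric matrix with zero diagonal and $H_{hl}=-\lambda^{h-l}\omega_{hl}$ for $l<h$. Take $G=I+H$ and $b_h=-\lambda^h\theta_h$. With $z_h=\lambda^hu_h$, system (10) becomes (11) with the term

$$\sum_{l>h}\lambda^{2(l-h)}\omega_{lh}u_l$$

added to the $h$th argument, and that argument equals $\pi_h/\lambda^h$. Forward substitution shows that the solution differs from that of (11) by $O(\lambda^2\|u\|)$. It therefore converges to that solution uniformly on $[0,1]$ as $\lambda\to0$. For all small $\lambda$, we obtain $2^{L-1}$ disjoint intervals that are good for the last index. Moreover, $H\to0$.

Now take two copies of this instance. Let $\chi_k=1$ on the first copy and $\chi_k=-1$ on the second. For $\gamma>0$, put

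$$G^*=\begin{pmatrix}I+H&0\\0&I+H\end{pmatrix}+\gamma\chi\chi^{\mathsf T}. \tag{12}$$

From here on, $b$ and $g$ denote the duplicated vectors. The duplicated solution has $\chi\cdot z=0$, so it solves (10) with matrix $G^*$. The same intervals are therefore good, with $T$ consisting of the two last indices.

*b) A set of words.* Let $\ell=\lfloor(n-1)/2\rfloor$ and $L=\lfloor e^{\ell/200}/8\rfloor$. By Hoeffding's inequality, the fraction of words of length $\ell$ whose distance from a given word lies outside $[0.45\ell,0.55\ell]$ is at most $2e^{-\ell/200}$. We can therefore choose greedily $4L$ words $\hat k$ with all mutual distances in this range.

Assign one such word to each index of (12). Identify the index with the $n$-tuple $k=(\hat k,\hat k,0)$ in the first copy, or $k=(\hat k,\hat k,1)$ in the second. When $n$ is even, append a zero to every tuple. Let $S$ be the resulting set. Then $\chi_k=(-1)^{\text{weight}(k)}$.

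Let $\Delta(k,l,y)$ be the number of coordinates in which $k$, $l$, and $y$ are not all equal. It is half the sum of their three mutual distances. For each unordered pair of distinct words $k,l\in S$, fix an ordering and put $y_{kl}=(\hat k,\hat l,0)$. Let $y_{kk}$ be any word at distance two from $k$.

For $k\ne l$, any other pair $\{k',l'\}$ of distinct words of $S$, and any $k''\in S$, we have

$$\Delta(k,l,y_{kl})\le1.1\ell+1,\quad \Delta(k',l',y_{kl})\ge1.125\ell,\quad \Delta(k'',k'',y_{kl})\ge0.45\ell. \tag{13}$$

For the middle inequality, each of the two blocks contributes at least $0.45\ell$. In at least one block the three words are distinct, and that block contributes at least $0.675\ell$.

For any $k'\neq l'$ and any $k''\ne k$, we also have

$$\Delta(k,k,y_{kk})=2,\quad \Delta(k',l',y_{kk})\ge0.9\ell,\quad \Delta(k'',k'',y_{kk})\ge0.9\ell-2. \tag{14}$$

None of the words $y_{kl}$ or $y_{kk}$ belongs to $S$ or is adjacent to a word of $S$.

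*c) Realization of the matrix.* Let $W$ be the $n$-tuple transition matrix of a binary symmetric channel with crossover probability $\delta<1/2$. Put $B=W^{-1}$ and $\eta=\delta(1-\delta)/(1-2\delta)^2$. For a nonnegative vector $a$ on the cube and $k,l\in S$, define

$$G(a)_{kl}=\sum_x(Wa)_xB_{kx}B_{lx},\qquad g(a)_k=\sum_{y\text{ adjacent to }k}a_y .$$

For a single coordinate, $\sum_xW_{xy}B_{kx}B_{lx}$ equals $1+\eta$ if $k=l=y$, equals $\eta$ if $k=l\ne y$, and equals $-\eta$ if $k\ne l$. Hence

$$G(a)_{kl}=\chi_k\chi_l\sum_ya_y\,\eta^{\Delta(k,l,y)}(1+\eta)^{n-\Delta(k,l,y)}.$$

Take $\gamma=\eta^{0.8\ell}$. Give $y_{kl}$ the weight $\psi_{kl}\,\gamma\,\eta^{-\Delta(k,l,y_{kl})}$, and give $y_{kk}$ the weight $\psi_{kk}\eta^{-2}$. Consider the linear map

$$(\psi_{kl},\ \psi_{kk})\longmapsto\big(\chi_k\chi_lG(a)_{kl}/\gamma,\ \ G(a)_{kk}\big).$$

By (13) and (14), for large $n$ every off-diagonal coefficient of this map carries a positive power of $\eta$. The diagonal coefficients tend to one. Thus the map tends to the identity as $\delta\to0$.

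Fix $\delta$ so small that the map is invertible and $I+\gamma\chi\chi^{\mathsf T}$ is obtained from strictly positive $\psi$. Every nearby symmetric matrix is then obtained in the same way. We can therefore fix a small $\lambda$ and positive weights for which $G(a)=G^*$.

Next, add weight $\kappa$ to one neighbor of each of the two words with $g_k=1$. Add weight $\kappa^2$ to every word outside $S$. Now $a$ vanishes exactly on $S$, and as $\kappa\to0$,

$$G(a)\to G^*,\qquad g(a)/\kappa\to g.$$

Fix $\kappa$ so small that all $2^{L-1}$ intervals are good for the data $(G(a),\,b,\,g(a)/\kappa)$.

*d) The source.* Extend $b$ by zero outside $S$, and put $p=W(a+\varepsilon b)$. This vector is strictly positive for small $\varepsilon>0$. We leave it unnormalized, since scaling $p$ and $q$ together does not affect (1).

For $0\le\sigma\le1$, define $\delta_\sigma$ by

$$1-2\delta_\sigma=(1-2\delta)(1-2\varepsilon\sigma/\kappa).$$

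Let $W_\sigma$ be the corresponding transition matrix and $B_\sigma$ its inverse. At slope $s=\log[\delta_\sigma/(1-\delta_\sigma)]$, the matrix $A$ is a multiple of $W_\sigma$. In particular, the problem is regular. Condition (1) holds if

$$q=B_\sigma\frac{p}{1-B_\sigma\zeta},\qquad q\ge0,\quad\zeta\ge0,\quad q\cdot\zeta=0, \tag{15}$$

where the division is componentwise. Indeed, we then have $c_k=1-\zeta_k$.

The product $B_\sigma W$ has the form of a binary symmetric transition matrix with crossover parameter $-\varepsilon\sigma/\kappa+O(\varepsilon^2)$. For $k\in S$, it follows that

$$(B_\sigma p)_k=\varepsilon\big(b_k-\sigma g(a)_k/\kappa\big)+O(\varepsilon^2).$$

Maximize the concave function $\sum_xp_x\log(1-(B_\sigma\zeta)_x)$ over nonnegative $\zeta$ supported on $S$. Its gradient is $-q$, with $q$ as in (15). With $\zeta=\varepsilon z$, the function divided by $\varepsilon^2$ converges, together with its gradient, to

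$$-\big(b-\sigma g(a)/\kappa\big)\cdot z-\tfrac12z^{\mathsf T}G(a)z .$$

The convergence is uniform in $\sigma$ and on compact sets of $z$. The limit is a strictly concave quadratic, so the maximizers converge. On $S$, therefore, $(q/\varepsilon,\zeta/\varepsilon)$ converges uniformly to the solution $(w,z)$ of (10). Outside $S$, we have $\zeta=0$ and $q\to a>0$. Hence (15) holds for small $\varepsilon$, and $q$ is optimal.

All letters outside $S$ are used. On a compact set where $\pi_k<0$, letter $k\in S$ is used for small $\varepsilon$. On a compact set where $\pi_k>0$, it has $c_k<1$ and is unused. Every good interval thus gives a switching interval. Theorem 1 yields at least $2^{L-2}$ singular points, and $L-2\ge2^{n/300}$ for large $n$. ∎

## VII. An Upper Bound

We use Milnor's theorem [14]. A real algebraic set in $r$ variables, defined by polynomials of degree at most $d$, has at most $d(2d-1)^{r-1}$ connected components.

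*Theorem 6:* Let the source and reproduction alphabets have $N$ letters in all, and let $p>0$. Suppose the distortions are integers between $0$ and $N^2$, and that $A$ has independent columns for every $s<0$. Then $R(D)$ has at most $2^{O(N)}$ singular points.

*Proof:* Put $t=e^s$. Introduce variables for $t^i$ and $t^{iN}$, $i\le N$, linked by quadratic equations. Each $A_{jk}$ is a product of at most two of these variables. With $q_k=u_k^2$, condition (1) and the restriction $0<t<1$ become

$$\xi_j\sum_kA_{jk}u_k^2=p_j,\qquad \sum_jA_{jk}\xi_j+z_k^2=1,\qquad u_kz_k=0,\qquad t(1-t)w^2=1 .$$

This system has $O(N)$ variables and degree at most five. Adjoin the equation $u_k=0$ and project onto the $t$ axis. Milnor's theorem shows that the set of slopes at which letter $k$ is unused has $2^{O(N)}$ components. Hence the set of used letters is locally constant except at $2^{O(N)}$ slopes.

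At every other slope, $V$ is analytic by the implicit function theorem. The objective with $q$ held fixed touches $V$ from above. Comparing second derivatives gives

$$\frac{dD_s}{ds}=-V''(s)\ge\sum_jp_j\operatorname{Var}(\rho_{jk}\mid j),$$

where the variance is taken under the optimal test channel. Since the columns of $A$ are distinct, the right side is positive unless only one letter is used. In that case $D_s=D_{\max}$, the least distortion of zero rate. Otherwise, $R$ is analytic at $D_s$ by the inverse function theorem.

Every interior point of the domain below $D_{\max}$ is generated by some slope, and $R=0$ beyond $D_{\max}$. This proves the bound. ∎

*Corollary 1:* The source of Theorem 4, with reproduction alphabet $\{-m,\dots,m\}$, has $2^{\Theta(m)}$ singular points.

*Corollary 2:* Let $M_n$ be the largest number of singular points of a strictly positive source of binary $n$-tuples under Hamming distortion. Then $\log\log M_n=\Theta(n)$.

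*Proof:* The Gaussian matrix $[t^{(j-k)^2}]$ and the Hamming matrix $[t^{\rho_{jk}}]$ are positive definite for $0<t<1$. Thus Theorem 6 applies, with $N=4m+2$ and $N=2^{n+1}$, respectively. The lower bounds are Theorems 4 and 5. ∎
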